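# For slow inputs, fast processing is nearly optimal under nonlinear integration but not under nonlinear summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy unit that relays a signal to an output is usually analyzed when it is infinitely faster or infinitely slower than that output. We ask whether an intermediate speed can do much better than both limits. We work in the three-unit Langevin model of Nicoletti and Busiello, with tanh activations, an infinitely slow input, and one output node. Under nonlinear integration it cannot, for any sizes, couplings, biases, and stable interaction matrices. The fast limit exactly maximizes the probability of identifying one of finitely many equiprobable inputs. No speed carries more mutual information than the fast limit with its output coupling multiplied by $e^{2v}$, where $v$ is the variance of the integrated processing noise, and this factor cannot be lowered in general. Moreover, no speed beats the fast limit by more than $0.521$ bits. Under nonlinear summation no such bound exists. Two suitably chosen processing nodes carry no information in the fast limit, arbitrarily little in the slow limit, and arbitrarily many bits at an intermediate speed.

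## I. INTRODUCTION

Signaling pathways and neural circuits pass their inputs through intermediate stages that are both noisy and nonlinear. What reaches the output depends on the speed of these stages, because a slow output averages their fluctuations while a fast one sees a single snapshot. When the timescales are infinitely separated, the stationary distribution factorizes and the propagation of information follows general rules [1, 2].

Nicoletti and Busiello [3] used this factorization to study an input, a processing unit, and an output. They compared *nonlinear integration*, in which activities are combined before the activation function, with *nonlinear summation*, in which they are combined after it. For each scheme they solved the limits of fast and slow processing. Averaging numerically over random interaction matrices, they found more information in the fast limit, especially under integration.

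These results leave open what happens between the two limits. Finite timescales have been explored in linear two-layer models [2] and in recurrent networks with a finite readout time [4]. In biochemical cascades a finite readout time can be optimal, because a very slow readout averages away the signal along with the noise [5]. With an infinitely slow input this tradeoff disappears, and one might expect averaging to be always beneficial. However, a nonlinearity makes the fluctuations depend on the input, so they can carry a signal themselves [6], and averaging erases it. To our knowledge, no inequality has been proved between the information in the two limits of Ref. [3], or between them and a finite speed.

In this work, we show that the answer depends on the processing scheme. For integration, we prove that the fast limit is exactly optimal for discriminating equiprobable inputs. We then find the sharp increase in coupling that lets it dominate any given speed in mutual information, and we bound its deficit by a universal constant. For summation, we construct systems in which both limits miss essentially all of the information carried at an intermediate speed. Proofs are given in the Supplemental Material (SM).

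## II. RESULTS

### A. Processing at an arbitrary speed

Following Ref. [3], the processing unit $\vec x_P\in\mathbb R^{M_P}$ and the scalar output $x_O$ obey

$$
\begin{aligned}
\tau_P\dot{\vec x}_P&=-\hat A_P\vec x_P+g_{PI}\,\vec\phi_{PI}(\vec x_I)+\sqrt{2\tau_P}\,\hat\sigma_P\vec\xi_P,\\
\tau_O\dot x_O&=-x_O+g\,\phi_{OP}(\vec x_P)+\sqrt{2\tau_O}\,\xi_O .
\end{aligned}\tag{1}
$$

The $\xi$'s are independent white noises, $\hat D_P=\hat\sigma_P\hat\sigma_P^T$ is diagonal and positive, and the eigenvalues of $\hat A_P$ have positive real parts. The output's decay rate and noise strength have been set to one by rescaling, and $g=g_{OP}>0$. The two schemes are

$$
(\phi^i_{\mu\nu})^{\rm ns}=\frac1{M_\nu}\sum_jA^{ij}_{\mu\nu}\tanh(x^j_\nu-\theta^j_\nu),\qquad
(\phi^i_{\mu\nu})^{\rm int}=\tanh\Big(\frac1{M_\nu}\sum_jA^{ij}_{\mu\nu}(x^j_\nu-\theta^j_\nu)\Big),
$$

where the $\theta^j_\nu$ are optional biases.

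Throughout, the input $\vec x_I\in\mathbb R^{M_I}$ is infinitely slow: it is drawn once, and Eq. (1) is stationary given its value. Our upper bounds hold for any input law, while our examples use the Gaussian inputs of Ref. [3]. The ratio

$$\epsilon=\tau_P/\tau_O$$

is left arbitrary.

At a time $t\tau_P$ in the past, the processing state is $\vec m_{P|I}+\vec\zeta(t)$, with $\vec m_{P|I}=g_{PI}\hat A_P^{-1}\vec\phi_{PI}(\vec x_I)$. Here $\vec\zeta$ is a centered stationary Gaussian process, independent of the input, with equal-time covariance $\hat\Sigma_P$. Solving the output equation gives

$$
x_O=gU_\epsilon+Z,\qquad U_\epsilon=\int_0^\infty e^{-s}\,\phi_{OP}\big(\vec m_{P|I}+\vec\zeta(s/\epsilon)\big)\,ds, \tag{2}
$$

where $Z$ is an independent standard Gaussian. The slow and fast limits of Ref. [3] are the mean-square limits

$$U_\infty=\phi_{OP}\big(\vec m_{P|I}+\vec\zeta(0)\big),\qquad U_0=\mathbb E[U_\infty\mid\vec x_I].$$

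We write $I_\epsilon(g)=I(\vec x_I;x_O)$ for $0\le\epsilon\le\infty$, measured in nats unless stated otherwise.

If $\phi_{OP}$ implements integration, Eq. (2) becomes $U_\epsilon=T(m)$, with

$$
T(m)=\int_0^\infty e^{-s}\tanh\big(m+\eta(s/\epsilon)\big)\,ds . \tag{3}
$$

The integrated signal $m=\hat A_{OP}(\vec m_{P|I}-\vec\theta_P)/M_P$ is a bounded function of the input, whichever scheme $\vec\phi_{PI}$ uses. The integrated noise is $\eta=\hat A_{OP}\vec\zeta/M_P$. We set

$$C(t)=\mathbb E[\eta(0)\eta(t)],\qquad v=C(0)=\hat A_{OP}\hat\Sigma_P\hat A_{OP}^T/M_P^2,$$

and assume $\hat A_{OP}\neq0$, so that $v>0$.

Two properties of Eq. (3) drive what follows. First, $T$ is increasing for every noise history. Second, its average $F(m)=\mathbb E\,T(m)$ does not depend on $\epsilon$ and is the fast response, $U_0=F(m)$.

### B. Input discrimination under nonlinear integration

Suppose that the input takes one of $n$ equiprobable values. Let $P_\epsilon(g)$ be the largest probability of identifying it from one observation of $x_O$.

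**Theorem 1.** *Let $\phi_{OP}$ implement integration, and let $0<\epsilon\le\infty$. For any finite set of equiprobable inputs:*

*(i) $P_\epsilon(g)\le P_0(g)$ for every $g$;*

*(ii) $\liminf_{g\to\infty}P_\epsilon(g)\ge\sup_gP_\infty(g)$.*

The fast limit is therefore the best speed at every coupling, and the slow limit is the worst in the strong-coupling limit. Part (i) holds because noise changes the distance between two responses without changing their order or their mean distance, while distinguishability is concave in that distance. Part (ii) follows from Gaussian isoperimetry on the space of noise histories.

### C. Sharp information bounds under nonlinear integration

For mutual information, the relevant quantity turns out to be

$$
K_\epsilon^2=\int_0^\infty e^{-s+4|C(s/\epsilon)|}\,ds,\qquad 1<K_\epsilon\le K_\infty=e^{2v}. \tag{4}
$$

For uncoupled processing nodes ($\hat A_P=\mathbb 1$), we have $C(t)=ve^{-t}$ and

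$$K_\epsilon^2=\sum_{k\ge0}\frac{(4v)^k}{k!}\,\frac{\epsilon}{\epsilon+k}.$$

**Theorem 2.** *Let $\phi_{OP}$ implement integration. For every input law, every $g$, and every $0<\epsilon\le\infty$,*

$$
I_\epsilon(g)\le I_0(K_\epsilon g)\le\min\big\{K_\epsilon^2\,I_0(g),\ I_0(g)+\ln K_\epsilon\big\}. \tag{5}
$$

*Moreover, with $\gamma$ denoting Euler's constant,*

$$
I_\epsilon(g)\le I_0(g)+c_*,\qquad c_*=\tfrac12(\ln\pi+\gamma-1)<0.521\ \text{bits}. \tag{6}
$$

Equation (5) says that anything gained by retaining the processing noise can also be gained by averaging it away and raising the coupling by the factor $K_\epsilon$. Its proof combines a Gaussian correlation estimate with two known theorems: concavity of information in the signal-to-noise ratios [7], and monotonicity of information under contractions [8]. Equation (6) remains useful when $v$ is large. It rests on an exact formula showing that, under uniform noise, information is concave in an increasing response function.

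In the ensemble of Ref. [3], the entries of $\hat A_{OP}$ are independent and centered, with variance $\sigma_{OP}^2$. Averaging Eq. (5) over them gives

$$
\Big\langle\sup_\epsilon I_\epsilon(g)-I_0(g)\Big\rangle\le2\langle v\rangle=\frac{2\sigma_{OP}^2\,{\rm tr}\,\hat\Sigma_P}{M_P^2}. \tag{7}
$$

If the variance per processing node stays bounded, the fast limit is thus optimal up to $O(1/M_P)$, uniformly in both couplings and in the input dimension.

One might suspect that $K_\epsilon$ could be replaced by one. In fact, it is the optimal factor.

**Theorem 3.** *Consider integration between all units, and fix $0<\epsilon\le\infty$.*

*(i) Fix $\hat A_P$, $\hat D_P$, and $\hat A_{OP}$. If $\epsilon<\infty$, assume that $C(t)\ge0$ for all $t$. For every $1\le K<K_\epsilon$ and a scalar Gaussian input, there are input weights, biases, and couplings such that*

$$I_\epsilon(g)>K^2I_0(g)\ge I_0(Kg).$$

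*(ii) For every $v>0$ and $1\le K<K_\epsilon$, the inequality $I_\epsilon(g)>I_0(Kg)$ also occurs without biases, with $M_I=M_P=2$, a standard Gaussian input, and $\hat A_P=\mathbb 1$.*

In particular, slow processing can strictly beat fast processing, so the ordering observed on average in Ref. [3] does not hold for every system. In our examples, common inputs saturate the activation while rare ones fall just short of saturation. There the processing noise is multiplicative, and it makes the rare inputs more conspicuous.

### D. Information hidden from both limits under nonlinear summation

Under summation, weights of opposite sign can cancel the mean response without canceling the fluctuations. The response is then no longer monotone, and the two limits cease to control the information at other speeds.

**Theorem 4.** *Consider summation between all units and a scalar standard Gaussian input. Let $\delta>0$.*

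*(i) Take $M_P=2$, $\hat A_P=\mathbb 1$, $\hat A_{PI}=(1,1)^T$, $\hat A_{OP}=(1,-1)$, $\hat D_P=D\mathbb 1$, and no biases. For every $N$, there are $g_{PI}$, $D$, $g$, and $0<\epsilon<\infty$ such that*

$$I_0(g)=0,\qquad I_\infty(g)<\delta,\qquad I_\epsilon(g)>N .$$

*(ii) For every $g$, there are a processing unit, with internal couplings and biases, and a ratio $0<\epsilon<\infty$ such that $\mathbb E\,\phi_{OP}^2<1+\delta$ and*

$$I_0(g)<\delta,\qquad I_\infty(g)<\delta,\qquad I_\epsilon(g)>I(x_I;\,g\tanh x_I+Z)-\ln2-\delta .$$

In part (i), the two nodes usually saturate together and cancel. The input sets the rate of the rare excursions in which they disagree. A snapshot almost never catches an excursion, and an infinite average erases them all. A long but finite average reveals their rate through the output variance.

Part (ii) shows that the effect can be essentially as large as the output allows. The lower bound on $I_\epsilon$ is $\ln g-O(1)$, whereas no drive with $\mathbb E\,\phi_{OP}^2<1+\delta$ can carry more than $\frac12\ln[1+(1+\delta)g^2]$. At the right speed, such a unit is essentially within one bit of a noiseless relay, although it is nearly blind in both limits.

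## III. DISCUSSION

We have asked whether the solvable limits of a multiscale processing system bound its performance at other speeds. Under integration they do. The fast limit gives the exact optimum for discriminating equiprobable inputs, and it determines the largest mutual information over all speeds to within $\min\{2v,c_*\}$. Under summation, even knowing both limits gives no upper bound. The distinction comes from monotonicity, so it does not depend on how the weights are normalized. Indeed, Theorem 1(i) and Eq. (6) hold for any bounded nondecreasing activation.

Our results assume a frozen input and one processing unit. The systems in Theorems 3 and 4 are constructed, and we do not claim that they are typical of random ensembles. We have not determined the best constant in Eq. (6), although Theorem 3 shows that it is positive. It also remains open whether $I_\epsilon\le I_0$ holds exactly when the integrated signal $m$ has a centered Gaussian law.

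---

# Supplemental Material

## SI. INFORMATION IN GAUSSIAN NOISE

For a square-integrable random vector $S$, write $\mathcal I(S)=I(S;S+Z)$, where $Z$ is an independent standard Gaussian of the same dimension. We use two published results for bounded $S\in\mathbb R^n$.

**(A)** [7, Sec. IV] The function $(\lambda_1,\dots,\lambda_n)\mapsto\mathcal I(\sqrt{\lambda_1}S_1,\dots,\sqrt{\lambda_n}S_n)$ is concave on $[0,\infty)^n$.

**(B)** [8, Theorem 1.7] If $f:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $\mathcal I(f(S))\le\mathcal I(S)$.

We also use the lower semicontinuity of relative entropy, and hence of mutual information, under convergence in law [9].

For scalar $S$ and $K\ge1$,

$$
\mathcal I(S)\le\tfrac12\mathbb ES^2,\qquad\mathcal I(KS)\le\mathcal I(S)+\ln K. \tag{S1}
$$

The first inequality is the Gaussian maximum-entropy bound. The second follows from $h(S+Z/K)\le h(S+Z)$, where $h$ is the differential entropy.

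The next lemma is a version of a known continuity property [10].

**Lemma S1.** *Let $S,S'$ be square-integrable scalars, with $(X,S,S')$ independent of $Z$. For $0<\alpha<1$,*

$$|I(X;S+Z)-I(X;S'+Z)|\le-\ln(1-\alpha)+\mathbb E(S-S')^2/\alpha .$$

*In particular, $I(X;S+Z)$ is continuous in $S$ with respect to $L^2$.*

*Proof.* Let $\Delta=S-S'$. We can realize $S+Z$ as the sum of $S'+\sqrt{1-\alpha}\,Z_1$ and $\Delta+\sqrt\alpha\,Z_2$, with independent standard Gaussians $Z_1,Z_2$. Data processing, subadditivity over these two channels, and Eq. (S1) give

$$\mathcal I(S)\le\mathcal I\Big(\frac{S'}{\sqrt{1-\alpha}}\Big)+\mathcal I\Big(\frac\Delta{\sqrt\alpha}\Big)\le\mathcal I(S')-\tfrac12\ln(1-\alpha)+\frac{\mathbb E\Delta^2}{2\alpha}.$$

The same holds with $S$ and $S'$ exchanged, and conditionally on $X$. Now use $I(X;S+Z)=I(S;S+Z)-I(S;S+Z\mid X)$. ∎

By Jensen's inequality and stationarity, two drives at $L^2$ distance $d$ produce variables $U_\epsilon$ at distance at most $d$, for every $0\le\epsilon\le\infty$. At fixed $g$, Lemma S1 therefore makes each $I_\epsilon(g)$ continuous in the drive.

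## SII. INPUT DISCRIMINATION: PROOF OF THEOREM 1

If $p_k$ is the output density for the $k$th input, then $nP_\epsilon=\int\max_kp_k$. Inputs with the same $m$ have the same density, so we may assume $m_1<\dots<m_n$. Let $\Phi$ be the standard normal distribution function. The total variation distance between unit Gaussians whose means differ by $d\ge0$ is $\psi(d)=2\Phi(d/2)-1$, which is concave on $[0,\infty)$.

### A. The fast limit is best

Pointwise,

$$\max_kp_k\le p_1+\sum_{k<n}(p_{k+1}-p_k)_+ .$$

Equality holds wherever the sequence $(p_k)_k$ is unimodal. This is the case everywhere for unit Gaussians with ordered means, so

$$nP_0(g)=1+\sum_{k<n}\psi\big(g[F(m_{k+1})-F(m_k)]\big).$$

For $\epsilon>0$, use the same noise history for all inputs. Convexity of the positive part, monotonicity of $T$, and concavity of $\psi$ give

$$\int(p_{k+1}-p_k)_+\le\mathbb E\,\psi\big(g[T(m_{k+1})-T(m_k)]\big)\le\psi\big(g[F(m_{k+1})-F(m_k)]\big).$$

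Summing over $k$ proves (i).

### B. The slow limit is worst at strong coupling

We compare threshold rules, as in Lehmann's ordering of experiments [11]. Let $d_k=(m_{k+1}-m_k)/2$. The slow output is a noisy function of $m+\eta(0)$. The Gaussian formula above therefore gives, for every $g$,

$$
nP_\infty(g)\le n-2\sum_{k<n}\Phi(-d_k/\sqrt v). \tag{S2}
$$

Borell's inequality [12] states that if a set of paths has probability at least $1/2$, its enlargement by the Cameron–Martin ball of radius $r$ has inner probability at least $\Phi(r)$. Every path $q$ in this ball satisfies $\sup_t|q(t)|\le r\sqrt v$, because $\eta(t)$ has variance $v$.

Let $u_k$ be the smallest median of $T(m_k+d_k)$. These thresholds are nondecreasing in $k$. If $T(m_k+d_k)\ge u_k$ for a path $\eta$, and $\sup|q|<d_k$, then $T(m_{k+1})>u_k$ for the path $\eta+q$. Apply Borell's inequality with $r\uparrow d_k/\sqrt v$, and repeat the argument with the inequalities reversed. This gives

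$$\Pr[T(m_{k+1})>u_k]\ge\Phi(d_k/\sqrt v),\qquad\Pr[T(m_k)<u_k]\ge\Phi(d_k/\sqrt v).$$

Declare input $k$ when $u_{k-1}<x_O/g\le u_k$, with $u_0=-\infty$ and $u_n=\infty$. Since $x_O/g\to T(m)$ as $g\to\infty$,

$$\liminf_{g\to\infty}nP_\epsilon(g)\ge\sum_k\Pr[u_{k-1}<T(m_k)<u_k]\ge n-2\sum_{k<n}\Phi(-d_k/\sqrt v).$$

Comparison with Eq. (S2) proves (ii). ∎

## SIII. INFORMATION BOUNDS: PROOF OF THEOREM 2

The output depends on the input only through $m$, so $I_\epsilon(g)=I(m;gT(m)+Z)$ and $I_0(g)=\mathcal I(gF(m))$.

### A. Mean-square slope of the response

Let $f={\rm sech}^2$, which satisfies $|f'|\le2f$. Fix $y\in\mathbb R$ and set

$$G(c)=\mathbb E[f(y+\eta_1)f(y+\eta_2)],$$

where $\eta_1,\eta_2$ are centered and jointly Gaussian, with variances $v$ and covariance $c$. Price's identity [13] reads $G'(c)=\mathbb E[f'(y+\eta_1)f'(y+\eta_2)]$ for $|c|<v$. Hence $|G'|\le4G$. Since $G(0)=F'(y)^2$, we get $G(c)\le e^{4|c|}F'(y)^2$, and this extends to $|c|=v$ by continuity.

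Differentiating Eq. (3) now gives

$$
\mathbb E\,T'(y)^2\le F'(y)^2\int_0^\infty\!\!\int_0^\infty e^{-s-s'}e^{4|C((s-s')/\epsilon)|}\,ds\,ds'=K_\epsilon^2F'(y)^2. \tag{S3}
$$

The last step uses the fact that the distance between two independent unit exponentials is a unit exponential.

### B. The coupling bound

Since $\eta$ is independent of $m$, revealing it can only increase the information:

$$I_\epsilon(g)\le\mathbb E_\eta\,\mathcal I(gT(m)).$$

Draw $n$ independent copies $T_1,\dots,T_n$ of the random function $T$ and hold them fixed. Put $S=g\,(T_1(m),\dots,T_n(m))$. Applying (A) at the vertices and the center of the simplex gives

$$
\frac1n\sum_i\mathcal I(gT_i(m))\le\mathcal I(S/\sqrt n). \tag{S4}
$$

Let $J$ be a compact interval containing the range of $m$. Since $F'>0$, the vector $S/\sqrt n$ is a function of $gF(m)$. On $gF(J)$, this function has Lipschitz constant at most $L_n$, where

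$$L_n^2=\max_{y\in J}\frac{n^{-1}\sum_iT_i'(y)^2}{F'(y)^2}.$$

Extend the function by constants outside $gF(J)$, and regard it as a map of $\mathbb R^n$ that depends only on the first coordinate. Applying (B) to the vector $(L_ngF(m),0,\dots,0)$ gives $\mathcal I(S/\sqrt n)\le I_0(L_ng)$. Averaging Eq. (S4) over the copies, we obtain

$$I_\epsilon(g)\le\mathbb E\,I_0(L_ng).$$

The functions $T_i'$ and $T_i''$ are bounded by absolute constants, and $F'$ is bounded away from zero on $J$. Thus $L_n$ is bounded, and the law of large numbers holds uniformly on $J$. By Eq. (S3), $L_n$ converges almost surely to a constant that is at most $K_\epsilon$. As $I_0$ is continuous and nondecreasing, bounded convergence gives $I_\epsilon(g)\le I_0(K_\epsilon g)$.

Finally, $I_0$ is concave in $g^2$ by (A) and vanishes at zero. Hence $I_0(Kg)\le K^2I_0(g)$ for $K\ge1$. Together with Eq. (S1), this proves Eq. (5).

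### C. The universal bound

Let $V$ be uniform on $[-1,1]$ and independent of $m$. Let $Q$ be the quantile function of $m$.

**Lemma S2.** *For every bounded nondecreasing $f$ and every $r>0$,*

$$
I(m;f(m)+rV)=\iint_{0<s<t<1}\min\Big\{1,\frac{f(Q(t))-f(Q(s))}{2r}\Big\}\frac{ds\,dt}{t-s}. \tag{S5}
$$

*In particular, this information is concave in $f$ on the cone of nondecreasing functions.*

This is a noisy counterpart of McCann's displacement concavity of entropy [14].

*Proof.* For each $y$, the set $E_y=\{s\in(0,1):|f(Q(s))-y|\le r\}$ is an interval. Call its length $a(y)$. The output density is $a(y)/2r$, so the information equals

$$-\int a(y)\ln a(y)\,\frac{dy}{2r}.$$

For an interval $E\subset(0,1)$ of length $a$ with right endpoint $b$,

$$\iint_{s\in E,\ t\notin E,\ s<t<1}\frac{ds\,dt}{t-s}=\int_E\ln\frac{1-s}{b-s}\,ds=-a\ln a+\int_E[1+\ln(1-s)]\,ds .$$

Take $E=E_y$ and integrate against $dy/2r$. Each $s$ belongs to $E_y$ for a set of $y$ of length $2r$. The last term therefore contributes $\int_0^1[1+\ln(1-s)]\,ds=0$. For $s<t$, the set of $y$ with $s\in E_y$ and $t\notin E_y$ has length $\min\{2r,f(Q(t))-f(Q(s))\}$. This gives Eq. (S5), whose integrand is concave in $f$. ∎

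We now represent the Gaussian as a mixture of uniform laws, a device also used in randomized quantization [15]. Write $Z=RV$, where $R$ is the norm of a standard Gaussian vector in $\mathbb R^3$ and is independent of $V$. This is valid because one coordinate of a uniform point on the sphere is uniform on $[-1,1]$.

Reveal both $\eta$ and $R$, and apply Jensen's inequality to the random increasing function $gT$ using Lemma S2:

$$
\begin{aligned}
I_\epsilon(g)&\le I(m;gT(m)+RV\mid\eta,R)\\
&\le I(m;gF(m)+RV\mid R)\\
&=h(gF(m)+Z\mid R)-\mathbb E\ln2R\\
&\le I_0(g)+h(Z)-\mathbb E\ln2R .
\end{aligned}
$$

Here $h(Z)=\frac12\ln(2\pi e)$ and $\mathbb E\ln2R=1-\frac\gamma2+\frac12\ln2$. Their difference is $c_*$, which proves Eq. (6). ∎

## SIV. SHARPNESS: PROOF OF THEOREM 3

### A. A rare input near saturation

First take an idealized signal. Let $B$ be a Bernoulli variable with mean $p$. Set $m=a$ if $B=1$, and $m=2a$ if $B=0$. Choose $g=\frac b2e^{2a-2v}$, with $b>0$, and define

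$$\Lambda=\int_0^\infty e^{-s}e^{-2\eta(s/\epsilon)-2v}\,ds .$$

Gaussian integration gives $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=\int_0^\infty e^{-s+4C(s/\epsilon)}ds$. The latter equals $K_\epsilon^2$ if $C\ge0$ or $\epsilon=\infty$.

Since $1-\tanh y=2e^{-2y}/(1+e^{-2y})$, dominated convergence yields

$$g(1-U_\epsilon)\to bB\Lambda,\qquad g(1-U_0)\to bB\qquad\text{in }L^2\text{ as }a\to\infty .$$

By Lemma S1 and Eq. (S1),

$$
I_\epsilon(g)\to I_*:=I(B;bB\Lambda+Z),\qquad\lim_{a\to\infty}I_0(g)\le\tfrac12pb^2. \tag{S6}
$$

Let $\nu_0$ and $\nu_1$ be the laws of $Z$ and $b\Lambda+Z$. Then $I_*\ge p\,D_{\rm KL}(\nu_1\|(1-p)\nu_0+p\nu_1)$. Lower semicontinuity and the Gaussian maximum-entropy bound give

$$\liminf_{p\to0}\frac{I_*}p\ge D_{\rm KL}(\nu_1\|\nu_0)\ge\tfrac12\big[b^2K_\epsilon^2-\ln(1+b^2K_\epsilon^2)\big].$$

Because $K<K_\epsilon$, we can choose $b$ large and then $p$ small so that $I_*>\frac12K^2pb^2$. By Eq. (S6), there is $\delta_0>0$ such that, for all large $a$,

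$$
I_\epsilon(g)-\delta_0>K^2I_0(g)\ge I_0(Kg). \tag{S7}
$$

### B. Realization with Gaussian inputs

For (i), pick a nonzero entry $j$ of the row vector $\hat A_{OP}\hat A_P^{-1}$. Let $A^j_{PI}=\pm\kappa$ be the only nonzero input weight. As $\kappa\to\infty$, the bounded variable $m$ converges almost surely to a two-valued function of $x_I$. The input bias sets the probabilities of the two values, $g_{PI}$ sets their distance, and $\vec\theta_P$ sets their midpoint. The idealized signal is therefore a limit of admissible ones. By Lemma S1, $I_\epsilon(g)>K^2I_0(g)$ for large finite $\kappa$.

For (ii), take

$$\hat A_P=\mathbb 1,\qquad\hat A_{OP}=(3,1),\qquad\hat D_P=\tfrac{2v}5\mathbb 1,\qquad g_{PI}=a,$$

so that $C(t)=ve^{-t}$. Let the rows of $\hat A_{PI}$ have length $\kappa$ and form an angle $\pi p$. As $\kappa\to\infty$, the two components of $\vec\phi_{PI}$ become signs, which disagree with probability $p$. Let $B$ indicate disagreement, and let $\sigma$ be the first sign. Then $\sigma$ is uniform and independent of $B$, and $m=\sigma a(2-B)$.

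Decompose the information as

$$I(\sigma,B;x_O)=I(\sigma;x_O)+I(B;x_O\mid\sigma).$$

By symmetry, the second term is the information of the idealized signal. The first term tends to $\ln2$ as $a\to\infty$, both at speed $\epsilon$ with coupling $g$ and in the fast limit with coupling $Kg$. Indeed, in both cases $x_O$ divided by the coupling converges to $\sigma$ in probability. Equation (S7) thus gives $I_\epsilon(g)>I_0(Kg)$ for large $a$. Lemma S1 again allows a finite $\kappa$. ∎

## SV. NONLINEAR SUMMATION: PROOF OF THEOREM 4

Throughout this section, $y=\tanh x_I$.

### A. Two uncoupled nodes

Set $g_{PI}=\beta\sqrt D$. Then $x_P^j=\sqrt D\,(\beta y+\zeta_j)$, where $\zeta_1,\zeta_2$ are independent Ornstein–Uhlenbeck processes with covariance $e^{-|t|}$. Exchanging the two nodes reverses the sign of $\phi_{OP}$. Hence $U_0=0$ and $I_0=0$ for all parameters.

As $D\to\infty$, the drive converges in $L^2$ to

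$$\phi_*=\mathbf 1\{\zeta_1>-\beta y\}-\mathbf 1\{\zeta_2>-\beta y\}.$$

By Lemma S1, it suffices to find $\beta$, $g$, and $\epsilon$ for which $\phi_*$ satisfies the two strict inequalities, and then to take $D$ large.

*Slow limit.* The variable $\phi_*$ takes values in $\{-1,0,1\}$, and

$$\Pr[\phi_*\ne0]\le2\,\mathbb E\,\Phi(-\beta|y|)\to0\qquad\text{as }\beta\to\infty .$$

Since $I_\infty(g)$ is at most the entropy of $\phi_*$, it tends to zero uniformly in $g$.

*Intermediate speed.* Condition on $y$ and put $a=\beta|y|$. The derivative of a Gaussian orthant probability with respect to the correlation is the bivariate density at its corner [16]. The autocovariance of $\phi_*$ at lag $t\ge0$ is therefore

$$\frac1\pi\int_0^{e^{-t}}\frac{e^{-a^2/(1+r)}}{\sqrt{1-r^2}}\,dr\ge0 .$$

Its integral over $t\ge0$ is

$$\Gamma(a)=\frac1\pi\int_0^1\frac{\ln(1/r)}{\sqrt{1-r^2}}\,e^{-a^2/(1+r)}\,dr\in(0,\infty).$$

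The exponential is at most $e^{-a^2/2}$. Restricting the integral to $r$ near one gives a matching lower bound on the exponent, so

$$
a^{-2}\ln\Gamma(a)\to-\tfrac12\qquad\text{as }a\to\infty. \tag{S8}
$$

The Kipnis–Varadhan theorem [17] gives a functional central limit theorem for centered, square-integrable observables of a stationary, ergodic, reversible Markov process, whenever the asymptotic variance is finite. Thus, as $\epsilon\to0$,

$$X_\epsilon(s)=\epsilon^{-1/2}\int_0^s\phi_*(u/\epsilon)\,du$$

converges in law to a Brownian motion of variance $2\Gamma(a)s$. Also, $\mathbb EX_\epsilon(s)^2\le2\Gamma(a)s$, because the autocovariance is nonnegative.

Integration by parts gives $U_\epsilon/\sqrt\epsilon=\int_0^\infty e^{-s}X_\epsilon(s)\,ds$. The moment bound controls the tail of this integral uniformly in $\epsilon$. Hence $U_\epsilon/\sqrt\epsilon$ converges in law to a centered Gaussian of variance $\Gamma(a)$.

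Choose $g=1/\epsilon$. Then $(y,\sqrt\epsilon\,x_O)$ converges in law to $(y,Y_\beta)$, where $Y_\beta=\sqrt{\Gamma(\beta|y|)}\,W$ and $W$ is an independent standard Gaussian. Lower semicontinuity gives

$$\liminf_{\epsilon\to0}I_\epsilon(1/\epsilon)\ge I(y;Y_\beta).$$

By Eq. (S8), $-4\beta^{-2}\ln|Y_\beta|\to y^2$ almost surely as $\beta\to\infty$. Data processing and lower semicontinuity then give

$$\liminf_{\beta\to\infty}I(y;Y_\beta)\ge I(y;y^2)=\infty,$$

since $y^2$ has no atoms. Choosing first $\beta$ large, then $\epsilon$ small, and finally $D$ large proves (i).

### B. A relay that is blind in both limits

Let node $0$ be an Ornstein–Uhlenbeck process of unit variance that receives no input. In units of $\tau_P$, let the other nodes obey

$$\dot x^j=-x^j+a_jy+b_jx^0+\sqrt{2D}\,\xi_j .$$

This is an instance of Eq. (1), with $\hat A_P$ triangular and of unit diagonal. Its stationary solution is $x^j=a_jy+b_jw+\sqrt D\,\zeta_j$. Here the $\zeta_j$ have unit variance, and $w$ is a centered Gaussian process, independent of $y$, with covariance $\frac12(1+|t|)e^{-|t|}$.

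As $D\to0$, summation therefore realizes, in $L^2$, any drive of the form

$$\sum_jc_j\tanh(a_jy+b_jw-\theta_j).$$

Such sums are dense in $L^2$ of any finite measure on $\mathbb R^2$ [18, Theorem 1]. By Lemma S1, it suffices to construct a measurable drive $f(y,w)$ with $|f|=1$ almost surely that satisfies the three strict inequalities.

Let $\chi_y$ be the function of period one that equals $+1$ on $[0,\frac{1+y}2)$ and $-1$ on $[\frac{1+y}2,1)$. Its mean is $y$. Define

$$f_k(y,w)={\rm sign}(w)\,\chi_y(k|w|).$$

This function is odd in $w$. For every $y$ it is thus a uniform random sign, and $I_0=I_\infty=0$.

Now fix $0<\epsilon<\infty$. We claim that, as $k\to\infty$,

$$
U_\epsilon\to y\int_0^\infty e^{-s}\,{\rm sign}\,w(s/\epsilon)\,ds\qquad\text{in }L^2. \tag{S9}
$$

Given $y$, the mean square of the difference is the integral, against $e^{-s-s'}ds\,ds'$, of

$$\mathbb E\big[{\rm sign}(ww')\,(\chi_y(k|w|)-y)\,(\chi_y(k|w'|)-y)\big],$$

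where $w=w(s/\epsilon)$ and $w'=w(s'/\epsilon)$. For $s\ne s'$, the pair $(w,w')$ has a density. The Riemann–Lebesgue lemma for bounded periodic functions of mean zero, applied in each quadrant, shows that this expectation tends to zero. Dominated convergence proves Eq. (S9).

As $\epsilon\to\infty$, the right side of Eq. (S9) tends in $L^2$ to $\sigma y$, where $\sigma={\rm sign}\,w(0)$ is a uniform sign independent of $y$. Revealing $\sigma$ adds at most $\ln2$ to the information, so

$$I(y;g\sigma y+Z)\ge I(y;gy+Z)-\ln2 .$$

Choose $\epsilon$ large, then $k$ large, then a sufficiently accurate sum of hyperbolic tangents, and finally $D$ small. Lemma S1 gives (ii). ∎
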